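# MaxWeight Scheduling without Exploration in Time-correlated Wireless Networks: Stability Guarantees and Instability at Arbitrarily Small Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that learns its channels only from ARQ feedback appears to need exploration, and existing schedulers provide it through time frames, Whittle's indices or dummy packets. We ask what is lost by the simplest alternative, greedy MaxWeight, which transmits to the $M$ of $N$ users with the largest product of queue length and belief. The channels are independent, nonnegatively correlated ON/OFF Markov chains with known, heterogeneous statistics. With fixed rewards in place of queues, this rule is known to lose a factor of order $N$.

We show that the loss in stability region is unbounded but only polylogarithmic. The worst-case fraction of the region that greedy MaxWeight stabilizes is $\Omega((\ln\ln N)^2/\ln N)$ and $O((\ln\ln N)^2/\sqrt{\ln N})$. The upper bound comes from downlinks with $M=1$ that are unstable at arbitrarily small load. Dividing each product by the squared stationary ON probability removes this instability: the rule then stabilizes every fraction below one half of the region, for all $N$ and $M$. Both rules are asymptotically throughput-optimal, even for $M=1$, when each user requests a vanishing fraction of its ON slots. For the unweighted rule we require this fraction to be $o(1/(1+\ln(N/M)))$.

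## I. Introduction

Wireless channels vary over time, and a scheduler must decide in each slot which users receive the few transmissions that power and bandwidth allow. When the Channel State Information (CSI) is known, the MaxWeight rule ranks users by the product of queue length and rate, and it is throughput-optimal [1].

Current CSI is expensive to obtain. A cheaper source is the ACK or NACK that follows each transmission, which remains informative for a while because fading is correlated in time. A scheduling decision then determines both what is delivered and what is learned, and the problem becomes a restless bandit [2].

Several approaches to this tradeoff exist. For identical positively correlated channels without queues, the myopic policy is optimal [3]. Li and Neely [4] give a frame-based round-robin policy, whose region is asymptotically tight for many identical channels with balanced traffic. The frame-based policy of [5] solves a linear program of exponential size. Ouyang, Eryilmaz and Shroff use queue-weighted Whittle's indices over frames. Their policy is optimal under a constraint on the average number of transmissions [6]. With dummy packet broadcasts, it is asymptotically optimal under a stringent per-slot limit $M\to\infty$ [7]. Guha, Munagala and Shi [8] approximate the weighted sum-throughput within a factor arbitrarily close to 2, which can be turned into half of the stability region by using long frames.

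The direct analogue of MaxWeight, which replaces the unknown rate by its conditional expectation, is set aside in [7, Sec. V] because it does not explore. A comparison with such greedy rules is left there as future work. The available evidence is discouraging: with fixed rewards, the myopic policy can lose a factor $\Omega(N)$ [8, Thm. 2.1]. This closes the usual route to a stability guarantee, which is to show that a policy nearly maximizes the queue-weighted throughput. To the best of our knowledge, the stability region of this rule over heterogeneous channels has remained unknown, even within factors polynomial in $N$.

In this paper we determine its worst-case efficiency up to the exponent of a logarithm. For independent, nonnegatively correlated ON/OFF channels, our contributions are as follows.

- With a fixed normalization of the weights, greedy MaxWeight stabilizes every fraction below $1/2$ of the relaxed region of [6], [7], for all $N$ and $M$. It approaches the whole region when each user requests a small fraction of its ON slots. It uses no frames, no index computation and no dummy packets (Proposition 1).
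- With arbitrary fixed weights, including equal weights, it stabilizes a fraction $\Omega((\ln\ln N)^2/\ln N)$ of the relaxed region. It again approaches the whole region when users are light enough (Proposition 2).
- With equal weights and $M=1$, it can be unstable at a fraction $O((\ln\ln N)^2/\sqrt{\ln N})$ of the stability region. Hence it has no constant guarantee (Proposition 3).

We use fluid limits [9], and one of our Lyapunov functions contains a largest-queue term, as in the analysis of longest-queue-first scheduling [10]. The instability is a growing cycle in the tradition of Lu and Kumar [11] and Rybko and Stolyar [12]. Bramson, D'Auria and Walton [13] found such a cycle for MaxWeight in multihop networks, and also found a stabilizing reweighting. Our network has one server and no routing, so the cycle is driven by channel memory alone.

## II. System Model

### A. Downlink Scheduling Problem

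A base station serves $N$ users in slots $k=0,1,\dots$. The channel states $C_i[k]\in\{0,1\}$ are independent Markov chains. Their transition probabilities are known and satisfy $p^i_{01},p^i_{10}>0$ and $p^i_{11}\ge p^i_{01}$. Write
$$\gamma_i=p^i_{01}+p^i_{10}\in(0,1],\qquad \mu_i=p^i_{01}/\gamma_i$$
for the mixing rate and the stationary ON probability.

Packets for user $i$ wait in a queue of length $q_i[k]$. Arrivals are i.i.d. over slots, with mean $\lambda_i>0$ and finite variance. They are independent across users and of the channels. Let $a_i[k]\in\{0,1\}$ indicate that user $i$ is scheduled. A scheduled packet is delivered if $C_i[k]=1$, and the ACK or NACK reveals $C_i[k]$ at the end of the slot. The *stringent constraint* is $\sum_i a_i[k]\le M$ in every slot, where $M\le N$.

### B. Belief Value Evolution

The belief $\pi_i[k]\in[p^i_{01},p^i_{11}]$ is the probability that $C_i[k]=1$, given the scheduler's history. Given that history, the channels remain independent. Beliefs start at $\mu_i$ and satisfy
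$$\pi_i[k+1]-\pi_i[k]=\gamma_i(\mu_i-\pi_i[k])+(1-\gamma_i)\,a_i[k]\,(C_i[k]-\pi_i[k]).\tag{1}$$
We often use the normalized belief $u_i=\pi_i/\mu_i\ge\gamma_i$. It moves monotonically toward 1 while user $i$ is idle. If the last feedback was a NACK received $\tau$ slots ago, then $u_i=1-(1-\gamma_i)^\tau\le\min\{1,\gamma_i\tau\}$.

### C. Network Stability Regions

As in [7], the network is *stable* if every queue length converges in distribution. The region $\Lambda_{str}$ is the closure of the set of rate vectors that some policy stabilizes under the stringent constraint. The larger region $\Lambda_{rel}$ is defined in the same way, but only the long-run expected number of transmissions per slot is limited to $M$.

Put $\kappa_i=1+p^i_{10}/\mu_i$ and $\rho_i=\lambda_i/\mu_i$. Define the *load* and the *peak demand* by
$$\ell=\frac1M\sum_i\kappa_i\lambda_i,\qquad \rho=\max_i\rho_i .$$
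The number $1/\kappa_i$ is the per-transmission efficiency bound of Li and Neely [4]. The next lemma is a version of their outer bound.

**Lemma 1.** *If $\lambda\in\Lambda_{rel}$, then $\ell\le1$ and $\rho\le1$.*

**Proof:** The quantity $(\pi_i-\mu_i)^+\in[0,1]$ does not increase when user $i$ is idle. When the user is scheduled, its expected increase is at most
$$\pi_i(p^i_{11}-\mu_i)-(\pi_i-\mu_i)=\mu_i(1-\kappa_i\pi_i).$$
Hence, over any horizon, $\kappa_i\,\mathbb E\sum_k a_i\pi_i\le\mathbb E\sum_k a_i+1/\mu_i$. Stability forces the mean delivery rate to equal $\lambda_i$, so summing over $i$ gives $\ell\le1$. Deliveries require ON slots, so $\rho\le1$. ∎

## III. Greedy MaxWeight Policy and Its Service Rates under Large Queues

### A. The Policy

> **Algorithm $\mathrm{MW}(\mathbf w)$: Greedy MaxWeight with fixed weights $w_i>0$**
>
> 1. **At slot $k$, transmission:** Schedule the $M$ nonempty queues with the largest $w_iq_i[k]\pi_i[k]$, or all nonempty queues if there are fewer. Break ties by a fixed order.
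> 2. **At slot $k$, feedback:** Update the beliefs by (1).

The rule discussed in [7] is $\mathrm{MW}(\mathbf 1)$.

### B. Fluid Limits and Local Averages

The *noise sequences* are the centered arrivals and the martingale differences $a_i(C_i-\pi_i)$. For Section V, Appendix B adds finitely many other bounded martingale differences to this list.

Fix a compact time interval. Consider sample paths indexed by $n\to\infty$, observed at slots $\lfloor nt\rfloor$ for $t$ in this interval. The initial beliefs are arbitrary and the initial queues are $O(n)$. Suppose that the partial sums of each noise sequence are uniformly $o(n)$. Along a subsequence, $q[\lfloor nt\rfloor]/n$ and the similarly scaled transmission counts converge uniformly to Lipschitz functions. We call the limit $q(t)$ a *fluid limit*. An interior time is *regular* if all these functions are differentiable there. Differential inequalities below hold almost everywhere.

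**Lemma 2.** *Suppose that all $\lambda_i<1$ and that, for some $T_0$, every fluid limit with $\|q(0)\|_1=1$ has $q(T_0)=0$. Then the network is stable.*

**Proof:** This is the standard fluid criterion [9]. Appendix A verifies it for our state space. ∎

Fix a regular time $t$. Slots with $|k-nt|\le nh$ are said to be *near $t$*. We write $o(1)$ for terms that vanish uniformly over these slots as $n\to\infty$ and then $h\downarrow0$. For a bounded sequence $X$, define
$$\langle X\rangle=\lim_{h\downarrow0}\ \lim_{n\to\infty}\ \frac1{nh}\sum_{nt\le k<n(t+h)}X[k].$$
Both limits are taken along fixed ultrafilters, so they always exist. This average is linear, positive and invariant under a shift by one slot, and it vanishes on noise sequences. The *frequency* of a set of slots is the average of its indicator.

Define
$$x_i=\langle a_i\rangle,\quad s_i=\langle a_i\pi_i\rangle,\quad \sigma_i=s_i/\mu_i,\quad y_i=w_i\mu_iq_i(t),\quad Y=\max_iy_i .$$
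Thus $x_i$ is the share of slots of user $i$, and $\sigma_i$ is the fraction of its ON slots that it uses. We call $y_i$ its *level*. Its *index* $w_iq_i[k]\pi_i[k]/n$ equals $y_iu_i[k]+o(1)$. Averaging (1) and the queue dynamics gives
$$\langle u_i\rangle=1,\qquad 0\le\sigma_i\le1,\qquad y_i'=w_i\mu_i^2(\rho_i-\sigma_i).\tag{2}$$

### C. Service Rates of the Policy

Let $\omega[k]$ be the $(M+1)$-st largest index, with $\omega=0$ if $M=N$. Scheduled users have index at least $\omega$, and idle users have index at most $\omega$. Call user $i$ *protected* if $y_ip^i_{11}/\mu_i>Y$.

**Lemma 3.** *Near $t$ we have $\omega\le Y+o(1)$. A protected user is scheduled in every slot that follows one of its ACKs, and has $u_i\le1+o(1)$ in all other slots.*

**Proof:** At most $M$ users are scheduled at slot $k$. So $\omega[k+1]$ is at most the largest index, at slot $k+1$, of a user who was idle at slot $k$. By (1),
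$$(\omega[k+1]-Y)^+\le(1-\min_i\gamma_i)\,(\omega[k]-Y)^++o(1).$$
Iterating from slot $n(t-2h)$ proves the first claim. After an ACK, the index of a protected user therefore exceeds $\omega$, and it is scheduled again. In any other slot, its last feedback is either a NACK or at least $nh$ slots old. ∎

For a protected user, we call a slot that follows one of its ACKs a *burst slot*. Its other transmissions are *probes*. Its burst slots have frequency $s_i$.

**Lemma 4.** *Suppose that $Y>0$. Let $\zeta=\langle\omega\rangle/Y\in[0,1]$ and*
$$H=\min\{N/M,\ \max_i p^i_{11}/\mu_i\}\ge1 .$$

*(i) If $y_i>0$, then $\sigma_i\ge1-\zeta Y/y_i$.*

*(ii) For every $\alpha\in[0,1]$,*
$$\frac1M\sum_{i:\,y_i>0}(y_i/Y)^\alpha\kappa_is_i\ \ge\ H^{-\alpha}\zeta^{1+\alpha}.$$

**Proof:** By (2), $y_i(1-\sigma_i)=\langle(1-a_i)y_iu_i\rangle\le\langle\omega\rangle$, which is (i).

For (ii), rescale the weights so that $Y=1$. We first show that
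$$\kappa_is_i\ge\langle a_i\omega\rangle.\tag{3}$$
Suppose that $i$ is protected, and let $b_i$ indicate its burst slots. Then $s_i=p^i_{11}s_i+\langle a_i(1-b_i)\pi_i\rangle$, and hence
$$\kappa_is_i=\langle b_i\rangle+\langle a_i(1-b_i)u_i\rangle .$$
In a burst slot, $1\ge\omega-o(1)$ by Lemma 3. In a probe, $u_i\ge y_iu_i\ge\omega-o(1)$. This gives (3).

If $i$ is not protected, then $y_i\le\mu_i/p^i_{11}$. Also $\kappa_i\ge1/p^i_{11}$, because $\mu_i\le p^i_{11}$. Thus $\kappa_is_i\ge\langle a_iy_iu_i\rangle\ge\langle a_i\omega\rangle$, and (3) holds again.

A scheduled user has $y_i\ge\omega/u_i-o(1)$. In particular, $\langle a_i\omega\rangle=0$ if $y_i=0$. By (3) and Hölder's inequality,
$$\sum_{i:\,y_i>0}y_i^\alpha\kappa_is_i\ \ge\ \Big\langle\sum_ia_i\omega^{1+\alpha}u_i^{-\alpha}\Big\rangle\ \ge\ \frac{\langle\sum_ia_i\omega\rangle^{1+\alpha}}{\langle\sum_ia_iu_i\rangle^{\alpha}} .$$
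Exactly $M$ users are scheduled whenever $\omega>0$, so the numerator is $(M\zeta)^{1+\alpha}$. Finally, $\langle\sum_ia_iu_i\rangle\le MH$, since $\langle u_i\rangle=1$ and $u_i\le p^i_{11}/\mu_i$. ∎

**Remark:** The lemma explains how queues substitute for exploration. If $\zeta$ is small, the user of highest level collects most of its ON slots. If $\zeta$ is close to 1, a user that returned a NACK is rarely tried again before its belief has recovered, and transmissions are almost as efficient as Lemma 1 allows.

## IV. Stability Guarantees under Stringent Constraint

### A. Policy with Normalized Weights

**Proposition 1.** *Let $w_i=\mu_i^{-2}$. For all $N$ and $M$, the policy $\mathrm{MW}(\mathbf w)$ is stable whenever $\ell+\rho<1$. In particular, it is stable*

*(i) for all $\lambda\in c\,\Lambda_{rel}$ with $c<1/2$;*

*(ii) for all $\lambda\in(1-\varepsilon)\Lambda_{rel}$ with $\rho<\varepsilon$.*

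**Proof:** Here $y_i=q_i/\mu_i$ and $y_i'=\rho_i-\sigma_i$. Let
$$V=\frac1M\sum_i\kappa_iq_i+Y .$$
While $Y>0$, Lemma 4(ii) with $\alpha=0$ bounds the derivative of the first term by $\ell-\zeta$. Lemma 4(i) gives $Y'\le\rho-(1-\zeta)$. Hence $V'\le\ell+\rho-1<0$, and Lemma 2 applies. Parts (i) and (ii) follow from Lemma 1. ∎

### B. Policy with Arbitrary Weights

For other weights, the factor $w_i\mu_i^2$ in (2) changes with the user of highest level, and the cancellation above fails. We restore it by using a separate maximum at each level. Define
$$\psi_\alpha(z)=\int_0^1\alpha x^{\alpha-1}(1-z/x)^+\,dx .$$

**Proposition 2.** *For any weights $\mathbf w$, the policy $\mathrm{MW}(\mathbf w)$ is stable if there are $\alpha\in(0,1]$ and $z\in(0,1)$ with*
$$\ell<H^{-\alpha}z^{1+\alpha}\qquad\text{and}\qquad\rho<\psi_\alpha(z).\tag{4}$$
*In particular, for an absolute constant $c>0$, it is stable*

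*(i) for all $\lambda\in c\,\dfrac{(\ln\ln(H+3))^2}{\ln(H+3)}\,\Lambda_{rel}$;*

*(ii) for all $\lambda\in(1-\varepsilon)\Lambda_{rel}$ with $\rho<\dfrac{\varepsilon^3}{128(1+\ln H)}$.*

**Proof:** For a constant $\beta>0$, let
$$V=\sum_i\frac{\kappa_i\,y_i^{1+\alpha}}{(1+\alpha)Mw_i\mu_i}+\beta\int_0^\infty\alpha x^{\alpha-1}\max_i\frac{(y_i-x)^+}{w_i\mu_i^2}\,dx .$$
Suppose that $Y>0$. By Lemma 4(ii), the first term has derivative at most $Y^\alpha(\ell-H^{-\alpha}\zeta^{1+\alpha})$.

For $x>Y$, the maximum in the integral is locally zero. For $x<Y$, every maximizing user has $y_i>x$. By (2) and Lemma 4(i), the right derivative of the maximum is then at most $\rho-(1-\zeta Y/x)^+$. Dominated convergence gives
$$V'\le Y^\alpha\Big[\ell+\beta\rho-\big(H^{-\alpha}\zeta^{1+\alpha}+\beta\psi_\alpha(\zeta)\big)\Big].$$
The expression in parentheses is convex in $\zeta$. Since $\psi_\alpha'(z)<0$, we can choose $\beta>0$ so that it is minimized at $\zeta=z$. By (4), $V'\le-c_1Y^\alpha$ for some $c_1>0$. As $V$ is comparable to $Y^{1+\alpha}$, the function $V^{1/(1+\alpha)}$ decreases at a rate bounded away from zero. Lemma 2 now gives stability.

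For (i), put $L=\ln(H+3)$, $\alpha=(\ln L)/(4L)$ and $z=L^{-1/4}$. Then $H^{-\alpha}z^{1+\alpha}\ge L^{-3/4}$, and
$$\psi_\alpha(z)\ge\alpha z^\alpha\big(\ln(1/z)-1+z\big)\ge c_2(\ln L)^2/L$$
for an absolute constant $c_2>0$.

For (ii), put $\alpha=\varepsilon/(4+4\ln H)$ and $z=1-\varepsilon/4$. Then $H^{-\alpha}z^{1+\alpha}\ge1-3\varepsilon/4$ and $\psi_\alpha(z)\ge\alpha(1-z)^2/2$.

In both cases, Lemma 1 yields (4). ∎

**Remarks:**

(1) Under the assumption $p^i_{01},p^i_{10}>\delta$ of [7], we have $H\le1/\delta$. Suppose that $\delta$ is fixed, the arrival rates are within a bounded ratio of one another, and $N/M\to\infty$. Then $\rho\to0$ on $\Lambda_{rel}$, so $\mathrm{MW}(\mathbf 1)$ is asymptotically throughput-optimal. The limit $M$ need not grow.

(2) When $N/M$ is bounded, Proposition 2(i) gives a constant fraction for all weights and all channels. We do not claim asymptotic optimality in that regime.

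## V. Instability of the Unweighted Policy at Arbitrarily Small Load

The next proposition shows that a logarithmic loss in Proposition 2 is unavoidable.

**Proposition 3.** *For every sufficiently small $\varepsilon>0$, there is a network with $M=1$, Bernoulli arrivals,*
$$\ln N=O\big(\varepsilon^{-2}\ln^2(1/\varepsilon)\big)\qquad\text{and}\qquad\ell+\rho<\varepsilon\ln(1/\varepsilon),$$
*on which $\mathrm{MW}(\mathbf 1)$ is unstable. From every initial state, one queue grows linearly with positive probability.*

By Proposition 1, these arrival rates lie in $\varepsilon\ln(1/\varepsilon)\,\Lambda_{str}$. Let $E(N)$ be the supremum of the numbers $c$ such that $\mathrm{MW}(\mathbf 1)$ is stable on $c\,\Lambda_{str}$ in every network with at most $N$ users. Use Proposition 2 with $H\le N$, and Proposition 3 with $\varepsilon$ a large multiple of $\ln\ln N/\sqrt{\ln N}$. For large $N$ we obtain
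$$\boxed{\ c\,\frac{(\ln\ln N)^2}{\ln N}\ \le\ E(N)\ \le\ C\,\frac{(\ln\ln N)^2}{\sqrt{\ln N}}\ }$$
with absolute constants $c,C>0$.

### A. The Network

Set
$$r=\frac{\varepsilon^2}{10^4},\qquad m=\big\lceil10^6\varepsilon^{-2}\ln(1/\varepsilon)\big\rceil,\qquad K=\varepsilon^{-14(m+2)},\qquad\nu=K^{-c_0},$$
where $c_0$ is a large absolute constant. We take all $w_i=1/\nu$, which gives the same policy as $\mathrm{MW}(\mathbf 1)$.

Each user is specified by $\gamma_i$, $\rho_i$ and a *speed* $v_i$. We then put $\mu_i=\sqrt{\nu v_i/\rho_i}$ and $\lambda_i=\rho_i\mu_i$, so that (2) becomes
$$y_i'=v_i(1-\sigma_i/\rho_i)\in[-v_i/\rho_i,\ v_i].\tag{5}$$

| Users | $\gamma_i$ | $\rho_i$ | $v_i$ |
|---|---|---|---|
| gate, $i=0$ | $K^{-8}$ | $20\varepsilon$ | $K^9$ |
| cascade, $i=1,\dots,m$ | $\varepsilon^6$ | $r/4$ | $K\varepsilon^{14i}$ |
| regulator, $R=m+1$ | $1$ | $r$ | $K\varepsilon^{14(m+1)}=\varepsilon^{-14}$ |
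| clock, $T$ | $1$ | $\varepsilon$ | $1$ |
| class $\mathcal A$, with $N_A$ users | $\nu^{4/5}$ | $3\nu K^{12}$ | $3$ |
| class $\mathcal B$, with $N_B$ users | $\nu^{3/5}$ | $\varepsilon/100$ | $K^5$ |

The subscripts $A$ and $B$ on a parameter denote its common value in that class. Note that $\mu_A=K^{-6}$. Let $N_A=\lceil\varepsilon^3/\lambda_A\rceil$, so that $\ell_A:=N_A\lambda_A\in[\varepsilon^3,2\varepsilon^3]$. Let $N_B$ be the largest integer with $\eta:=(1-\mu_B)^{N_B}\ge\varepsilon$. Then $\eta\le2\varepsilon$ and $N_B\mu_B\le\ln(1/\varepsilon)$.

We have $N\le1/\nu$, which gives the stated size. Moreover, $\rho=20\varepsilon$ and
$$\ell\le\sum_i(\lambda_i+\rho_i\gamma_i)\le\frac{\varepsilon\ln(1/\varepsilon)}{100}+2\varepsilon ,$$
which gives the stated load.

Let $N_0=\lceil\nu^{-9/10}\rceil$, and let $g$ be the $N_0$-th largest level in $\mathcal A$. Define the *floor*
$$\theta=\max\{\theta_A,\ \max_i\gamma_iy_i\},\qquad\text{where }\theta_A=(1-\nu)g .$$
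In particular, $\theta\ge y_R$ and $\theta\ge y_T$. We will see that a user whose level is below the floor receives no service.

### B. The Growing Cycle

The network repeats four phases.

1. *Cascade.* The gate creates a high floor and blocks user 1. The resulting backlog of user 1 blocks user 2, and so on. Each stage prolongs the blockage by a factor $1+r/8$, so a short blockage becomes a very long one.
2. *Recovery.* Class $\mathcal B$, the gate and the cascade drain, while class $\mathcal A$ keeps accumulating.
3. *Charging.* The long bursts of $\mathcal A$ take almost all slots and starve $\mathcal B$. The gate is not starved, because it can interrupt these bursts. The regulator reserves enough slots to keep the cascade drained.
4. *Discharge.* Class $\mathcal A$ falls to the level of the clock and loses the server to $\mathcal B$. The gate cannot interrupt the bursts of $\mathcal B$. It starves, and its floor rises again.

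The clock receives almost no service in any phase. The next two lemmas make this precise. Let $x_A$ be the total share of slots of $\mathcal A$, and let $s_A,s_B$ be the total throughputs of the two classes. Put
$$\mathcal P=\mathcal B\cup\{0,\dots,m\},\qquad D=\sum_{i\in\mathcal P}\gamma_iy_i,\qquad x_*=1-x_A-s_B-x_R-x_T .$$

The symbol $\xi$ denotes a quantity, possibly different at each occurrence, with $|\xi|\le K^c\nu^{1/10}$ for an absolute constant $c$ that does not depend on $c_0$. Since $m,1/\varepsilon\le K$, this property survives multiplication by fixed powers of $m$, $1/\varepsilon$ and $K$. Only finitely many values of $c$ occur. We choose $c_0$ so that always $|\xi|\le K^{-20}$.

**Lemma 5.** *At a regular time $t$:*

*(a) If $y_i<\theta$, then $x_i=0$.*

*Assume further that*
$$y_T\ge t/2\qquad\text{and}\qquad y_i\le2v_it\ \text{ for all }i.\tag{6}$$
*Then the following hold.*

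*(b) $x_A=s_A+\xi$, $\ x_*\le D/\theta+\xi$, and $s_B\le1-\varepsilon+\xi$.*

*(c) Let $i\in\mathcal P$. If $y_i\ge2y_R$, then $\sigma_i\ge x_R/2$. If also $y_i\ge2y_T$, then $\sigma_i\ge(\varepsilon-x_A-2D/y_i-\xi)/2$.*

*(d) If $y_0\ge12K^6t$, then $\sigma_0\ge(1-s_B-\xi)/2$.*

*(e) Both $s_B$ and every $\sigma_j$ with $j\in\mathcal B$ are at most $(x_R+x_T+x_*)/\varepsilon+\xi$.*

*(f) If $y_j\ge\varepsilon^4K^5t$ for all $j\in\mathcal B$, then $\sigma_0\le x_A+5\varepsilon$.*

**Proof:** We count probes and use the separation between the time scales of the classes. The details are in Appendix B. ∎

Let $\mathcal G$ be the set of nonnegative level vectors that satisfy
$$y_i\le2v_i\ \text{ for all }i,\qquad y_T\ge0.9,\qquad y_0\ge\varepsilon^6K^9,\qquad\min_{j\in\mathcal A}y_j\ge\theta_A-\nu.\tag{7}$$

**Lemma 6.** *For every fluid limit on $[1,2K]$ with $y(1)\in\mathcal G$, there is a time $t_3\in[10,2K)$ such that $y(t_3)/t_3$ satisfies all inequalities in (7) strictly. Moreover, $y_T(t)\ge t/2$ on $[1,t_3]$.*

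**Proof:** We follow the four phases using Lemma 5. The details are in Appendix C. ∎

**Proof of Proposition 3:** Call slot $k$ *good* if the vector $(\mu_iq_i[k]/(\nu k))_i$ lies in $\mathcal G$. We claim that there are $\beta>0$ and $n_0$ with the following property. Suppose that slot $n\ge n_0$ is good and that all partial sums of the noise over $[n,2Kn]$ are at most $\beta n$ in absolute value. Then there is a good slot $n'\in[9n,2Kn]$, and $\mu_Tq_T[k]/\nu\ge k/4$ for all $k\in[n,n']$.

If the claim failed, counterexamples with $\beta\to0$ and $n\to\infty$ would produce a fluid limit that contradicts Lemma 6.

By Doob's inequality, the noise condition fails with probability $O(1/n)$, uniformly over the state at a good slot $n$. Now iterate, each time from the first good slot $n'\ge9n$, which is a stopping time. The failure probabilities sum to $O(1/n)$. So from a sufficiently late good slot, $q_T$ grows linearly with probability at least $1/2$.

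Finally, take $n$ large. From any initial state, the queue vector $(\lfloor\lambda_in\rfloor)_i$ is reached with positive probability, through failed transmissions and suitable arrivals. The policy is time-homogeneous, so we may label that slot $n$. It is good, because the vector $(v_i)_i$ satisfies (7) strictly. ∎

**Remarks:**

(1) The normalized policy of Proposition 1 stabilizes the same network at $1/(\varepsilon\ln(1/\varepsilon))$ times these arrival rates. The failure is therefore due to the weights, and it can be repaired without adding exploration.

(2) The example is extremely large and has very small transition probabilities. By Proposition 2(i), any example that is unstable at a small fraction of the region must have both features.

## VI. Conclusion

We studied greedy MaxWeight over nonnegatively correlated ON/OFF channels that are observed only through ARQ feedback. Although the rule can lose a factor of order $N$ in weighted throughput, it loses only a polylogarithmic factor in stability region, and such a loss does occur. A fixed normalization guarantees every fraction below one half of the relaxed region, and almost all of it when users are light.

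Three questions remain open. Our bounds place the exponent of $\ln N$ in $1/E(N)$ between $1/2$ and $1$. The instability is proved only for $M=1$. We also do not know whether the constant $1/2$ is sharp for the normalized rule.

## References

[1] L. Tassiulas, A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inf. Theory*, 1993.

[2] P. Whittle, "Restless bandits: activity allocation in a changing world," *J. Appl. Probab.*, 1988.

[3] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, 2009.

[4] C. Li, M. J. Neely, "Exploiting channel memory for multi-user wireless scheduling without channel measurement: capacity regions and algorithms," *Performance Evaluation*, 2011; arXiv:1003.2675.

[5] K. Jagannathan, S. Mannor, I. Menache, E. Modiano, "A state action frequency approach to throughput maximization over uncertain wireless channels," *IEEE INFOCOM*, 2011.

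[6] W. Ouyang, A. Eryilmaz, N. B. Shroff, "Low-complexity optimal scheduling over time-correlated fading channels with ARQ feedback," arXiv:1206.1634.

[7] W. Ouyang, A. Eryilmaz, N. B. Shroff, "Scheduling in time-correlated wireless networks with imperfect CSI and stringent constraint," arXiv:1403.7773.

[8] S. Guha, K. Munagala, P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, 2010; arXiv:0711.3861.

[9] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models," *Ann. Appl. Probab.*, 1995.

[10] A. Dimakis, J. Walrand, "Sufficient conditions for stability of longest-queue-first scheduling: second-order properties using fluid limits," *Adv. Appl. Probab.*, 2006.

[11] S. H. Lu, P. R. Kumar, "Distributed scheduling based on due dates and buffer priorities," *IEEE Trans. Autom. Control*, 1991.

[12] A. N. Rybko, A. L. Stolyar, "Ergodicity of stochastic processes describing the operation of open queueing networks," *Probl. Inf. Transm.*, 1992.

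[13] M. Bramson, B. D'Auria, N. Walton, "Stability and instability of the MaxWeight policy," arXiv:1909.10825.

## Appendix A: Proof of Lemma 2

The pair $(q,\pi)$ is a countable Markov chain. Take any initial states with $\|q\|_1=n\to\infty$. The scaled noise tends to zero in probability, and hence almost surely along subsequences. By hypothesis, $\|q[\lfloor nT_0\rfloor]\|_1/n\to0$ in probability. The arrivals have finite variance, so the convergence also holds in mean.

Thus there is $n_0$ such that, from any state with $\|q\|_1=n>n_0$, the expected total queue after $\lfloor nT_0\rfloor$ slots is at most $n/2$. Repeating such blocks shows that the set $\{\|q\|_1\le n_0\}$ is reached in expected time at most $2T_0n$.

From this set, the following event has bounded duration and probability bounded away from zero. Every transmission succeeds, and no packet arrives until the system is empty. Then each user in turn receives a batch of fixed size, which is delivered. The final state does not depend on the initial one, so it is positive recurrent and is reached almost surely. An idle slot can be inserted when the system is empty, so this state is aperiodic. Hence the chain converges in distribution. ∎

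## Appendix B: Proof of Lemma 5

We call the index of the scheduled user the *winning index*. We write $\Delta X=X[k+1]-X[k]$, and $\mathbb E_k$ for the expectation given the scheduler's history at slot $k$.

### 1) The floor

Consider the $N_0$ users of highest level in $\mathcal A$. In any slot, one of them has been idle for the previous $N_0-1$ slots. It has $u_j\ge1-(1-\gamma_A)^{N_0-1}\ge1-\nu$. Also, $u_i\ge\gamma_i$ for every user. So the winning index is always at least $\theta-o(1)$.

If $y_i<\theta$, user $i$ is not scheduled again near $t$ after its first NACK. Hence $0=\langle a_i(1-\pi_i)\rangle\ge p^i_{10}x_i$, which proves (a).

From now on assume (6). We ignore the transmissions of users below the floor, which have frequency zero. The remaining users of $\mathcal P$ are protected, because $y_i\ge t/2$, $p^i_{11}\ge1/2$, $\mu_i=\xi$ and $Y\le2K^9t$. Since $N_B\gamma_B=\xi$, we also have $D\le3Kt$.

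### 2) Three facts about a protected user $i$

**(P1)** *Its probes with index at least $z$ have frequency at most $\gamma_iy_i/z$.*

Indeed, a probe made $\tau$ slots after the preceding NACK has index at most $y_i\gamma_i\tau+o(1)$.

**(P2)** *Suppose that, in each slot of a set of frequency $\varphi$, either $i$ is scheduled or the winning index is at most $y_i/2+o(1)$. Then $\sigma_i\ge\varphi/2$.*

Indeed, $1-\sigma_i=\langle(1-a_i)u_i\rangle$. The averaged quantity is at most $1/2+o(1)$ on the set. By Lemma 3, it is at most $1+o(1)$ elsewhere.

**(P3)** *Let $F\in[0,1]$ be adapted, with $\langle a_iF\rangle=0$, and suppose that $(1-F)a_i(C_i-\pi_i)$ is a noise sequence. Then*
$$\sigma_i\le\langle1-F\rangle+\langle|\Delta F|\rangle/\gamma_i .$$

To see this, multiply (1) by $(1-F)/\mu_i$ and sum by parts:
$$\gamma_i\langle(1-F)(u_i-1)\rangle=\langle(F[k]-F[k+1])\,u_i[k+1]\rangle .$$
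Slots with $a_i[k]=1$ contribute at most $\langle a_iF\rangle/\mu_i=0$. In the other slots, $u_i[k+1]\le1+o(1)$. So the right side is at most $\langle|\Delta F|\rangle$. It remains to note that $\sigma_i\le\langle(1-F)u_i\rangle$.

### 3) Proof of (c), (d) and the last two bounds in (b)

Every slot belongs to $\mathcal A$, $R$ or $T$, or is a burst slot or a probe of $\mathcal P$. The burst slots of $\mathcal B$ have frequency $s_B$. Those of users $0,\dots,m$ have frequency at most $\sum_{i=0}^m\mu_i=\xi$. So (P1) with $z=\theta$ gives $x_*\le D/\theta+\xi$.

For $z\ge\max\{y_R,y_T\}$, call a slot *$z$-low* if it belongs to $R$ or $T$, or is a probe of $\mathcal P$ with index at most $z$. In such a slot, the winning index is at most $z+o(1)$. By (P1), their frequency satisfies
$$\varphi(z)\ge1-x_A-s_B-D/z-\xi.\tag{8}$$

Let $Z=\prod_{j\in\mathcal B}(1-\pi_j)$ be the conditional probability that all channels of $\mathcal B$ are OFF. Define
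$$\Phi[k]=\sum_{l\ge0}\big(\mathbb E_kZ[k+l]-\eta\big).$$
The $l$-th term has absolute value at most $\min\{1,N_B(1-\gamma_B)^l\}$. Hence $|\Phi|\le(2+\ln N_B)/\gamma_B$. Also, $\mathbb E_k\Delta\Phi=\eta-Z$. If $F\in[0,1]$ is adapted and $(1-F)(\Delta\Phi-\mathbb E_k\Delta\Phi)$ is a noise sequence, summation by parts gives
$$\big|\langle(1-F)(Z-\eta)\rangle\big|\le\frac{2+\ln N_B}{\gamma_B}\,\langle|\Delta F|\rangle.\tag{9}$$

Taking $F=0$ shows that $\langle Z\rangle=\eta$. In a burst slot of $\mathcal B$ we have $Z\le\gamma_B$. Therefore $\eta\le1-s_B+\gamma_B$, and so $s_B\le1-\varepsilon+\xi$.

For the first claim in (c), we may assume that $x_R>0$. Then $y_i\ge y_R\ge\theta$ by (a), so $i$ is protected, and we apply (P2) to the slots of $R$. For the second claim, $y_i\ge t$ makes $i$ protected, and we apply (P2) and (8) with $z=y_i/2$.

For (d), exclude the burst slots of $\mathcal B\cup\{1,\dots,m\}$. In every other slot, either the gate is scheduled or, by (6), the winning index is at most $6K^6t+o(1)$. Now apply (P2).

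### 4) Proof of (f)

In a $K^2t$-low slot, the hypothesis gives
$$\sum_{j\in\mathcal B}\pi_j\le N_B\mu_B\,\varepsilon^{-4}K^{-3}+o(1)<1/2 .$$
So $Z\ge1/2$ in these slots, and $\varphi(K^2t)\le2\eta\le4\varepsilon$. By (8),
$$1-s_B\le x_A+4\varepsilon+4/K .$$
Let $F_1$ indicate that the previous slot produced an ACK from $\mathcal B$. Then $\langle F_1\rangle=s_B$ and $\langle a_0F_1\rangle=0$. The sequence $F_1$ increases only after a probe of $\mathcal B$, so $\langle|\Delta F_1|\rangle=\xi$ by (P1). Applying (P3) to the gate proves (f).

### 5) Proof of (e) and the first claim in (b)

Define
$$J[k]=\max_{j\in\mathcal A}\frac{q_j[k]\pi_j[k]}{\nu k}.$$
Near $t$, this is the largest index in $\mathcal A$ divided by $t$, up to $o(1)$. It is at most $6K^6+o(1)$.

If no user of $\mathcal A$ is scheduled, then $J[k+1]\ge(1-\gamma_A)J[k]-o(1)$. If $j\in\mathcal A$ is scheduled, then it attains the maximum, and $J\ge1/2-o(1)$ because $\theta\ge t/2$. With probability $\pi_j$ it returns an ACK, which multiplies its belief by $p^j_{11}/\pi_j$. Hence
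$$\mathbb E_k\Delta(J^2)\ \ge\ J^2\Big(\frac{(p^j_{11})^2}{\pi_j}-1\Big)-o(1)\ \ge\ \frac{1-\pi_j}{4}-O(K^{12}\gamma_A).$$
Here we used $(p^j_{11})^2\ge1-2\gamma_A$ and $J^2/\pi_j=O(K^{12})$. Since $\langle\Delta(J^2)\rangle=0$, the NACKs of $\mathcal A$ have frequency
$$x_A-s_A=O(K^{12}\gamma_A).\tag{10}$$
This completes (b).

Outside these NACKs, $J$ decreases by only $O(K^6\gamma_A)$ per slot. Since $\langle\Delta J\rangle=0$, we get $\langle|\Delta J|\rangle=O(K^{18}\gamma_A)$. The same bound holds for
$$F_2=\min\{1,(J-3K^5)^+\}.$$

At a probe of $\mathcal B$, we have $J\le2K^5+o(1)$. This remains true during the burst that follows, since every index in $\mathcal A$ then moves toward its level, which is at most $6t$. A burst lasts $o(n)$ slots, because the noise $a_j(C_j-\pi_j)$ equals $p^j_{10}$ at each of its ACKs. So a burst that began before the averaging window does not matter, and $\langle a_jF_2\rangle=0$ for all $j\in\mathcal B$. As $\gamma_A/\gamma_B=\nu^{1/5}$, this fact, (P3) and (9) give
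$$s_B\le\langle1-F_2\rangle,\qquad\sigma_j\le\langle1-F_2\rangle+\xi,\qquad\eta\langle1-F_2\rangle\le\langle(1-F_2)Z\rangle+\xi .$$

It remains to bound $\langle(1-F_2)Z\rangle$. The burst slots of $\mathcal B$ contribute at most $\gamma_B$. If $j\in\mathcal A$ is scheduled while $F_2<1$, then $y_j\ge t/2$ implies $\pi_j\le8/K$. By (10), such slots have frequency $\xi$. All remaining slots have total frequency $x_R+x_T+x_*$. Since $\eta\ge\varepsilon$, part (e) follows.

### 6) The added noise sequences

We used $\Delta(J^2)-\mathbb E_k\Delta(J^2)$, together with the sequences named in (P3) and (9) for $F\in\{0,F_1,F_2\}$. This list is finite and does not depend on the fluid limit. After a good slot we have $q_j[k]\le k$, because arrivals are Bernoulli. Hence $J\le1/\nu$, and all these sequences are bounded. ∎

## Appendix C: Proof of Lemma 6

We repeatedly use a *last-exit argument*. A bound on a derivative that holds above some threshold is integrated from the last time the function was at or below that threshold. If there is no such time, it is integrated from the start of the interval.

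### 0) Preliminaries

By (5) and (7), $y_i(t)\le v_i(t+1)\le2v_it$. As long as the clock has not been served, $y_T\ge t-0.1$, so (6) holds.

By Lemma 5(a), a user $j\in\mathcal A$ has $y_j'=3$ whenever $y_j<\theta_A$ or $y_j<y_T$. Since $\theta_A'\le3$ and $y_T'\le1$, both $(\theta_A-y_j)^+$ and $(y_T-y_j)^+$ are nonincreasing. In particular,
$$\min_{j\in\mathcal A}y_j(t)\ge\theta_A(t)-\nu\qquad\text{for all }t.\tag{11}$$

Let $\bar y$ be the mean level in $\mathcal A$. Fewer than $N_0$ of its users are above $g$, and $N_0/N_A=\xi$. Hence
$$\bar y=g+\xi t=\theta_A+\xi t,\qquad\bar y\,'=3(1-s_A/\ell_A)\ge-3\varepsilon^{-3}.\tag{12}$$
While (6) holds, Lemma 5(b) then gives
$$\int_s^tx_A=\ell_A\Big(t-s-\frac{\bar y(t)-\bar y(s)}3\Big)+\xi t.\tag{13}$$
If $y_R>g$, the users at level $g$ are below the floor, so $g'=3$. Therefore
$$y_R>g\ \text{ on }(s,t)\quad\Longrightarrow\quad\int_s^tx_A=\xi t.\tag{14}$$

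We record two more bounds that hold under (6). By Lemma 5(d),
$$y_0\ge12K^6t\quad\Longrightarrow\quad y_0'\le\frac{K^9}{40\varepsilon}\Big(s_B-\frac34\Big).\tag{15}$$
Since $m\le\varepsilon^{-3}$,
$$y_0\le K^7t\quad\Longrightarrow\quad D\le\frac{2t}K+\varepsilon^3\max_{1\le i\le m}y_i.\tag{16}$$

### 1) Cascade

Let $d_i=\varepsilon^7(1+r/8)^i$. We show by induction on $i=0,\dots,m$ that no user of speed at most $v_{i+1}$ is served during $[1,\min\{10,1+d_i\}]$. In this interval, such users have level at most $11v_{i+1}$.

On $[1,1+d_0]$, (5) and (7) give $y_0\ge\varepsilon^6K^9/2$. So $\theta\ge\varepsilon^6K/2>11v_1$, which proves the case $i=0$.

Assume the claim for $i-1$. We may suppose that $1+d_{i-1}<10$. Then $y_i(1+d_{i-1})\ge v_id_{i-1}$. Since $y_i'\ge-4v_i/r$, we have $y_i\ge v_id_{i-1}/2$ on $[1+d_{i-1},1+d_i]$. On that interval,
$$\theta\ge\varepsilon^{13}v_i/2>11v_{i+1},$$
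which proves the claim for $i$.

Our choice of $m$ gives $d_m\ge9$. Hence $R$, $T$ and $\mathcal A$ are not served on $[1,10]$.

### 2) Recovery

Let $t_1$ be the first time after 10 at which $y_R=g$, or $2K$ if there is none. On $[2,t_1)$ we have $y_R>g$, so $g\ge3(t-1)\ge y_T$. Thus the clock remains unserved, and (6) and (14) apply.

*Class $\mathcal B$ drains.* If $j\in\mathcal B$ and $y_j>K^2t$, then Lemma 5(c) and $D\le3Kt$ give
$$y_j'\le K^5(-40+50x_A/\varepsilon).$$
Since $y_j(2)\le3K^5$, the last-exit argument and (14) give $y_j\le2K^2t$ on $[3,t_1]$. Deliveries cannot exceed the initial backlog plus the arrivals, and $N_B\lambda_B\le1/4$. So for $3\le s\le t\le t_1$,
$$\int_s^ts_B\le N_B\lambda_B\Big(t-s+\frac{2s}{K^3}\Big)\le\frac{t-s}4+\frac t{K^3}.$$

*The gate drains.* Insert this bound into (15), and use $y_0(3)\le4K^9$. The last-exit argument gives
$$y_0(t)\le12K^6t+\frac{K^6t}{40\varepsilon}\le\frac{K^6t}\varepsilon\qquad\text{on }[4,t_1].\tag{17}$$

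*The phase ends.* Let $W=\max\{3y_R,y_1,\dots,y_m\}$. On $[4,t_1]$ we have $W\ge t$, so (16) gives $D\le2\varepsilon^3W$. If $W=y_i$, Lemma 5(c) gives $\sigma_i\ge\varepsilon/4-x_A/2$. If $W=3y_R$, Lemma 5(b) gives $x_R\ge\varepsilon/2-x_A$, and $\sigma_R=x_R$ because $\gamma_R=1$. In both cases,
$$W'\le-v_R+Kx_A .$$
Since $W(4)\le5v_1$ and $W\ge0$, (14) implies $t_1\le K$.

### 3) Charging

Let $e=y_R-\theta_A$. We have $e\ge0$ for all $t\ge2$, because $y_R'=v_R>3$ whenever $e<0$.

*The regulator controls the cascade.* We claim that, as long as (6) holds,
$$y_i\le2y_R+Ke\qquad\text{for }1\le i\le m\text{ and }t\ge8.\tag{18}$$
If $y_i>2y_R$, Lemma 5(c) gives
$$y_i'\le v_i(1-2x_R/r)=v_i(2y_R'/v_R-1).$$
Put $c_i=2v_i/v_R-2\in[0,K]$. Since $y_R'\le e'+3$, we get $(y_i-2y_R)'\le c_ie'-v_i/2$. The last-exit argument from time 2, with $y_i(2)\le3v_i$ and $e\ge0$, proves (18).

*The regulator tracks class $\mathcal A$.* At $t_1$ we have $\theta_A>y_T$. Let $t_2$ be the first later time at which $\theta_A=y_T$, or $1.1t_1$ if that comes first. The clock is unserved until $t_2$. Let $t^*\le t_2$ be maximal such that
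$$e\le t/K\qquad\text{and}\qquad y_0\le K^7t\qquad\text{on }[t_1,t^*].\tag{19}$$
Both inequalities are strict at $t_1$, by $e(t_1)=\nu g(t_1)$ and (17).

On $[t_1,t^*]$ we have $y_R\ge\theta_A\ge t/2$. So (18) gives $y_i\le4y_R$ for $1\le i\le m$. By (16) and Lemma 5(b),
$$x_*\le5\varepsilon^3,\qquad x_R\ge r-x_A,\qquad\text{and hence}\qquad y_R'\le v_Rx_A/r .$$
While $y_R>g$, the function $g$ increases and (14) holds. Since $y_R(t_1)=g(t_1)$, the last-exit argument gives $y_R\le g+\xi t$. Thus $e=\xi t$ and $y_R=\bar y+\xi t$.

By (5) and (12), for $t_1\le s\le t\le t^*$,
$$\int_s^tx_R=r\Big(t-s-\frac{y_R(t)-y_R(s)}{v_R}\Big)\le2r(t-s)+\xi t .$$
Lemma 5(e) now gives, for every $j\in\mathcal B$,
$$\max\Big\{\int_s^ts_B,\ \int_s^t\sigma_j\Big\}\le\frac{3r}\varepsilon(t-s)+\xi t.\tag{20}$$
By (15), (17), (20) and the last-exit argument, $y_0\le K^6t/\varepsilon+\xi t$. So both inequalities in (19) are still strict at $t^*$. It follows that $t^*=t_2$.

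*Class $\mathcal B$ fills.* The bounds just obtained imply $\int_{t_1}^tx_A\ge(t-t_1)/2-\xi t$. If $t_2=1.1t_1$, then (13) would make $\bar y(t_2)$ negative. Hence $t_2<1.1t_1$ and $\theta_A(t_2)=y_T(t_2)$.

Since $t_1\ge10$, we have $\bar y(t_1)\ge2.6t_1$ and $\bar y(t_2)\le1.3t_1$. By (12), $t_2-t_1\ge\varepsilon^3t_2/3$. Finally, $3r/\varepsilon=0.03\rho_B$, so (5) and (20) give
$$y_j(t_2)\ge\varepsilon^3K^5t_2/4\qquad\text{for all }j\in\mathcal B.\tag{21}$$

### 4) Discharge

Let $d=\varepsilon^5t_2$ and $t_3=t_2+d$, so that $t_3\in[10,2K)$. On $[t_2,t_3]$, (5) and (21) give
$$y_T\ge t_2-0.1-d/\varepsilon>0.9t_3,\qquad y_j\ge\varepsilon^4K^5t\ \text{ for all }j\in\mathcal B .$$
So (6) continues to hold, and Lemma 5(f) applies.

By (11), every user of $\mathcal A$ has level at least $y_T-\nu$ at time $t_2$. This persists, because $(y_T-y_j)^+$ is nonincreasing. Since $\bar y(t_2)=y_T(t_2)+\xi t_2$, we get
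$$\bar y(t_3)-\bar y(t_2)\ge-d/\varepsilon-\xi t_3 .$$
By (13), $\int_{t_2}^{t_3}x_A\le\varepsilon d$. Lemma 5(f) then gives $\int_{t_2}^{t_3}\sigma_0\le6\varepsilon d$. As $\rho_0=20\varepsilon$,
$$y_0(t_3)\ge0.7K^9d>\varepsilon^6K^9t_3 .$$

We also have $y_T(t_3)>0.9t_3$ and $y_i(t_3)\le v_i(t_3+1)<2v_it_3$. By (11), $\min_{j\in\mathcal A}y_j(t_3)>\theta_A(t_3)-\nu t_3$. Thus $y(t_3)/t_3$ satisfies all inequalities in (7) strictly, and $y_T(t)\ge t/2$ held throughout $[1,t_3]$. ∎
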